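\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Exact Asymptotics and the Choice of Trading Dates in Exponential-Utility Maximization under Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an investor with exponential utility who observes and trades a
fractional Brownian motion with Hurst parameter $H\neq1/2$ on a deterministic
grid with $n$ steps. For the equidistant grid, Dolinsky proved that the optimal
certainty equivalent is $c_Hn+o(n)$. We expand it with explicit coefficients up
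to an error $O(n^{-\min(1,2H)})$, which determines the optimal expected utility
up to a factor tending to one. The expansion contains a logarithm and the powers
$n^{1-2H},n^{1-4H},\ldots$, and the coefficient of the logarithm acquires an
extra term at $H=1/4,1/6,\ldots$. We then optimize over deterministic grids. For
every $H>1/2$, a periodic grid with two step sizes has a growth rate strictly
larger than $c_H$. As $H\uparrow1$, the best rate is
$\frac14\log\frac1{1-H}+O(1)$, while $c_H$ stays bounded.
\end{abstract}

\section{Introduction and Main Results}

Let $B^H=(B^H_t)_{t\in\R}$ be a fractional Brownian motion with Hurst parameter
$H\in(0,1)$, that is, a continuous centered Gaussian process with $B_0^H=0$ and
\[
\E\left[(B^H_t-B^H_s)^2\right]=|t-s|^{2H},\qquad s,t\in\R.
\]
For $H\neq1/2$, past increments help to predict future ones, and an investor who
trades $B^H$ continuously can turn this into an arbitrage \cite{Rogers,Cheridito}.
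With finitely many deterministic trading dates the predictability has a finite
value, and one can ask how this value grows with the number of dates.

Guasoni, Mishura and R\'asonyi \cite{GMR} studied this question for a local
mean--variance criterion. For exponential utility and equidistant dates,
Dolinsky \cite{D} showed that the certainty equivalent grows linearly and
computed the rate. We strengthen his theorem by finding every term of the
certainty equivalent that does not vanish in the limit. One of the new terms has
a consequence at leading order: for $H>1/2$, the rate itself increases if the
same number of dates is placed differently.

The model is that of \cite{D}, with an arbitrary deterministic grid
$\tau=(t_0,\ldots,t_n)$, $0=t_0<\cdots<t_n=1$. The risky asset has price $B^H$,
the interest rate is zero, and prices are observed on the grid only. A strategy
is a vector $\gamma=(\gamma_i)_{i=1}^n$ such that $\gamma_i$ is measurable with
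respect to $\sigma(B^H_{t_0},\ldots,B^H_{t_{i-1}})$. With unit risk aversion,
the optimal certainty equivalent is
\[
C(\tau):=-\log\inf_\gamma
\E\left[\exp\left(-\sum_{i=1}^n\gamma_i\bigl(B^H_{t_i}-B^H_{t_{i-1}}\bigr)\right)\right].
\]
By self-similarity, a dilation of the grid does not change this quantity. We
write $C_n$ for its value on the equidistant grid $t_i=i/n$.

Dolinsky and Zuk \cite[Corollary~1.3(I)]{DZ} proved that if the price increments
form a centered Gaussian vector $Y$ with invertible covariance matrix $\Sigma$,
then the optimal certainty equivalent equals
\begin{equation}\label{value}
\mathcal C(Y):=\frac12\log\det\Sigma+\frac12\sum_i\log(\Sigma^{-1})_{ii}.
\end{equation}
All our results rest on this formula. To state them we need some spectral
notation.

\subsection{Spectral Density and Factorization}

The fractional Gaussian noise $X_j:=B^H_j-B^H_{j-1}$, $j\in\Z$, has covariances
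$\rho(k)=\frac1{2\pi}\int_{-\pi}^\pi e^{\ii k\lambda}f(\lambda)\,d\lambda$, where
(see \cite{Sinai})
\begin{equation}\label{density}
f(\lambda)=\kappa_H|1-e^{\ii\lambda}|^2\sum_{m\in\Z}|\lambda+2\pi m|^{-1-2H},
\qquad \kappa_H:=\Gamma(2H+1)\sin(\pi H).
\end{equation}
Let $\Gamma_n:=(\rho(j-k))_{j,k=1}^n$ and $\Lambda_n:=\Gamma_n^{-1}$. Then
$C_n=\mathcal C(X_1,\ldots,X_n)$. With
\[
\nu:=\exp\left(\frac1{2\pi}\int_{-\pi}^\pi\log f(\lambda)\,d\lambda\right),
\qquad
\mu:=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\lambda}{f(\lambda)},
\]
Theorem~1.1 of \cite{D} states that
\begin{equation}\label{first-order}
C_n=c_Hn+o(n),\qquad c_H:=\tfrac12\log(\mu\nu).
\end{equation}

For $H=1/2$ all the certainty equivalents vanish. Assume that $H\neq1/2$ and put
$d:=H-1/2$. We show in Lemma~\ref{lem:regularity} that
\begin{equation}\label{class}
\begin{gathered}
f(\lambda)=|1-e^{\ii\lambda}|^{-2d}e^{u(\lambda)},\qquad
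u(\lambda)=u_0+2\sum_{k\geq1}u_k\cos k\lambda,\\
\sup_{k\geq0}\,(1+k)^s|u_k|<\infty\quad\text{for some }s>2+\max(d,0).
\end{gathered}
\end{equation}
Here $e^{u_0}=\nu$. We set $\kappa:=e^{u(0)}$, which equals $\kappa_H$ for the
density \eqref{density}. The function
\[
a(z):=(1-z)^d\exp\left(-\frac{u_0}2-\sum_{k\geq1}u_kz^k\right)
=\sum_{k\geq0}a_kz^k
\]
satisfies $|a(e^{\ii\lambda})|^2=1/f(\lambda)$. In particular,
$\sum_ka_k^2=\mu$ and $a_0^2=1/\nu$. Define
\[
\delta_i:=\frac1\mu\sum_{k\geq i}a_k^2\quad(i\geq1),\qquad
b:=\frac1{2H\kappa\mu\,\Gamma(-d)^2},\qquad
K:=\left\lceil\frac1{2H}\right\rceil,
\]
and, with $G$ the Barnes function,
\begin{equation}\label{constant}
A:=\frac12\sum_{k\geq1}\bigl(ku_k^2+2du_k\bigr)
+\frac12\log\frac{G(1-d)^2}{G(1-2d)}
+\sum_{i\geq1}\left[\log(1-\delta_i)+\sum_{k=1}^K\frac{b^k}{k\,i^{2kH}}\right].
\end{equation}
Finally, for $0<\sigma<2$ let
\[
Z_n(\sigma):=
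\begin{cases}
\dfrac{\Gamma(1-\sigma)^2}{\Gamma(2-2\sigma)}\,n^{1-\sigma}+2\zeta(\sigma),&\sigma\neq1,\\[10pt]
2\log n+2\gamma_{\mathrm E},&\sigma=1,
\end{cases}
\]
where $\zeta$ is the Riemann zeta function, $\gamma_{\mathrm E}$ is Euler's
constant, and $1/\Gamma(-1)=0$.

\subsection{Main Results}

Our first theorem replaces the $o(n)$ in \eqref{first-order} by an explicit
expression and an error that tends to zero.

\begin{theorem}\label{thm1}
Let $H\in(0,1)\setminus\{1/2\}$. The series in \eqref{constant} converge
absolutely, and as $n\to\infty$,
\begin{equation}\label{expansion}
C_n=c_Hn-\sum_{k=1}^{K}\frac{b^k}{2k}\,Z_n(2kH)
+\frac12\left(H-\frac12\right)^2\log n+A+O\bigl(n^{-\min(1,2H)}\bigr).
\end{equation}
The same expansion holds for $\mathcal C(X_1,\ldots,X_n)$ whenever $(X_j)$ is a
centered stationary Gaussian sequence whose spectral density $f$ satisfies
\eqref{class} with $0<|d|<1/2$. In that case $H:=d+1/2$, and all the constants
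are computed from $f$.
\end{theorem}

Thus the optimal expected utility $-e^{-C_n}$ is known up to a factor $1+o(1)$.
The two sides of $H=1/2$ behave differently. For $H>1/2$ we have $K=1$ and
\begin{equation}\label{persistent}
C_n=c_Hn+\frac{d^2}2\log n+A-b\zeta(2H)
-\frac{b\,\Gamma(1-2H)^2}{2\,\Gamma(2-4H)}\,n^{1-2H}+O(n^{-1}),
\end{equation}
so $C_n-c_Hn\to+\infty$. For $H<1/2$, the difference $C_n-c_Hn$ tends to
$-\infty$ at rate $n^{1-2H}$. Every integer $1\leq k<1/(2H)$ then contributes a
negative multiple of $n^{1-2kH}$, so the number of divergent terms is unbounded
as $H\downarrow0$. At $H=1/(2K)$, $K=2,3,\ldots$, the coefficient of $\log n$ is
$d^2/2-b^K/K$ instead of $d^2/2$.

The determinant in \eqref{value} is covered by the Fisher--Hartwig formula,
proved in this setting by Widom \cite{Widom}. The main task is the second term
of \eqref{value}. It requires an approximation of all $n$ diagonal entries of
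$\Lambda_n$ whose errors add up to $o(1)$. The next theorem supplies one. Since
$(\Lambda_n)_{ii}=(\Lambda_n)_{n+1-i,n+1-i}$, it covers the whole diagonal.

\begin{theorem}\label{thm2}
Let $f$ satisfy \eqref{class} with $0<|d|<1/2$, and let $H=d+1/2$. Then
$\delta_i=bi^{-2H}+O(i^{-1-2H})$. Moreover, uniformly over $1\leq i\leq j$ with
$i+j=n+1$,
\begin{equation}\label{profile}
1-\frac{(\Lambda_n)_{ii}}{\mu}
=\delta_i+b\left[\left(\frac1i+\frac1j\right)^{2H}-\frac1{i^{2H}}\right]+O(\eta_{n,i}),
\end{equation}
where $\eta_{n,i}:=n^{-1}i^{-2H}+(ni)^{-H-1/2}$.
\end{theorem}

Inverses of Toeplitz matrices with a power singularity have been studied before.
Rambour and Seghier obtained asymptotics of their entries and traces; see
\cite{RS05,RS11} and the references there. In particular, the order $n^{1-2H}$
of the correction to $\operatorname{tr}\Lambda_n$, which corresponds to $k=1$ in
\eqref{expansion}, goes back to their work. Inoue and Yang \cite{IY} bounded the
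row and column sums of the difference between the finite and the semi-infinite
inverse for ARFIMA processes with $d>0$. For fractional Gaussian noise,
Chigansky and Kleptsyna \cite[Corollary~2.4]{CK} found the one-step prediction
error $1/(\Lambda_n)_{11}$ up to $O(n^{-2})$. What Theorem~\ref{thm2} adds is a
single formula, valid from the edge to the middle of the diagonal, with a total
error that vanishes. Its proof represents $\Lambda_n$ through the Hankel operator
of the phase function $a/\bar a$. We take this device from the work of Rambour and
Seghier and of Inoue and Kasahara \cite{IK}.

\subsection{Extension to Non-Equidistant Grids}

We now let the investor choose the grid in advance, with the number of steps
fixed. Put
\[
C_n^*:=\sup\{C(\tau):\ \tau\text{ is a deterministic grid with }n\text{ steps}\}.
\]
A sequence $(\Delta_i)_{i\geq1}$ of positive numbers \emph{generates} the grids
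$\tau_n$, $n\geq1$, whose steps are proportional to $\Delta_1,\ldots,\Delta_n$.
If the sequence is periodic, then all steps of $\tau_n$ are of order $1/n$.

\begin{theorem}\label{thm3}
Let the price be $B^H$.
\begin{enumerate}
\item[(i)] For every $H\in(0,1)$ the limit $c_H^*:=\lim_{n\to\infty}C_n^*/n$
exists, and
\[
c_H\leq c_H^*=\sup_n\frac{C_n^*}n\leq-\frac12\log(\kappa_H\kappa_{1-H}).
\]
For every $c<c_H^*$, some periodic sequence generates grids with
$\liminf_nC(\tau_n)/n>c$.
\item[(ii)] For every $H\in(1/2,1)$ we have $c_H^*>c_H$. More precisely, there
are positive integers $m$ and $L$, depending on $H$, such that the periodic
sequence which repeats $m$ ones followed by one $L$ generates grids with
\[
\liminf_{n\to\infty}\frac{C(\tau_n)}n>c_H.
\]
\item[(iii)] As $H\uparrow1$,
\[
c_H=O(1),\qquad c_H^*=\frac14\log\frac1{1-H}+O(1).
\]
As $H\downarrow0$, both $c_H$ and $c_H^*$ equal $\log(1/H)+O(1)$.
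\end{enumerate}
\end{theorem}

The grid in (ii) describes a market with regular sessions separated by closures.
For a given large number of trading dates, such a market is worth more to the
investor than an equidistant one, by an amount proportional to $n$. The reason is
the positive logarithmic term in \eqref{persistent}; see
Section~\ref{sec:discussion}.

\section{Proof of the Main Results}\label{sec:main}

We begin by checking that fractional Gaussian noise belongs to the class
\eqref{class}.

\begin{lemma}\label{lem:regularity}
The density \eqref{density} satisfies \eqref{class} with $s=2+2H$ and
$e^{u(0)}=\kappa_H$.
\end{lemma}

\begin{proof}
The function $u$ is even, periodic, and smooth outside $2\pi\Z$. For
$|\lambda|<2\pi$,
\[
u(\lambda)=\log\kappa_H+(1+2H)\log\frac{\sin(\lambda/2)}{\lambda/2}+u^\sharp(\lambda),
\qquad u^\sharp(\lambda):=\log\bigl(1+|\lambda|^{1+2H}r(\lambda)\bigr),
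\]
where $r(\lambda):=\sum_{m\neq0}|\lambda+2\pi m|^{-1-2H}$ is smooth. It is
therefore enough to bound the $k$th Fourier coefficient of $u^\sharp$ times a
smooth cutoff around zero. For $0\leq p\leq4$, the $p$th derivative of this
product is $O(|\lambda|^{1+2H-p})$. Split it smoothly into a part supported in
$|\lambda|\leq2/k$ and a part supported in $|\lambda|\geq1/k$. The first part has
$L^1$ norm $O(k^{-2-2H})$. After four integrations by parts, the second
contributes $O(k^{-4}\int_{1/k}^\infty\lambda^{2H-3}d\lambda)=O(k^{-2-2H})$.
Finally, $2H>\max(d,0)$.
\end{proof}

In the rest of this section, $f$ is any density satisfying \eqref{class} with
$0<|d|<1/2$. The constants in $O(\cdot)$ and $\lesssim$ depend only on $d$, $s$
and an upper bound for the supremum in \eqref{class}. We compare $f$ with the
density $f^0(\lambda):=|1-e^{\ii\lambda}|^{-2d}$, whose finite predictors are
known explicitly. A superscript $0$ marks the quantities attached to $f^0$.

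Let $\beta_k$, $k\in\Z$, be the Fourier coefficients of $a/\bar a$ on the unit
circle. They are real. We have $a^0(z)=(1-z)^d$, and
$a^0/\overline{a^0}=e^{\ii d(\lambda-\pi)}$ for $0<\lambda<2\pi$. Hence
\begin{equation}\label{pure}
a_k^0=\frac{\Gamma(k-d)}{\Gamma(-d)\,k!}=\frac{k^{-1-d}}{\Gamma(-d)}\bigl(1+O(k^{-1})\bigr),
\qquad
\beta_k^0=\frac{\sin\pi d}{\pi(d-k)}.
\end{equation}

\begin{lemma}\label{lem:coefficients}
For $k\geq1$, we have $a_k=\kappa^{-1/2}a_k^0+O(k^{-2-d})$ and
$\beta_k=\beta_k^0+O(k^{-2})$.
\end{lemma}

\begin{proof}
Write $a=a^0g$. The functions with Fourier coefficients $O((1+|k|)^{-s})$ form a
Banach algebra. Both $g$ and $g/\bar g$ are exponentials of elements of this
algebra, so they belong to it. Their values at $z=1$ are $\kappa^{-1/2}$ and $1$.

Let $\theta\in\{1+d,1\}$, so that $s>\max(2,\theta+1)$. Suppose that
$|p_k|\lesssim(1+|k|)^{-\theta}$ and $|q_k|\lesssim(1+|k|)^{-s}$ on $\Z$, and that
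$|p_{k+1}-p_k|\lesssim k^{-\theta-1}$ for $k\geq1$. We claim that
\[
\sum_{l\in\Z}q_l(p_{k-l}-p_k)=O(k^{-\theta-1}),\qquad k\geq1.
\]
The terms with $|l|\leq k/2$ contribute $O(k^{-\theta-1}\sum_l|lq_l|)$. The
remaining terms contribute at most a constant times
\[
k^{-\theta}\sum_{|l|>k/2}|q_l|+k^{-s}\sum_{|m|\leq k}|p_m|
\lesssim k^{1-\theta-s}+k^{-s}\bigl(k^{1-\theta}+\log(2k)\bigr)
\lesssim k^{-\theta-1}.
\]
This proves the claim. Apply it to $p=a^0$, extended by zero, with the
coefficients of $g$, and to $p=\beta^0$ with the coefficients of $g/\bar g$.
\end{proof}

On $\ell^2\oplus\ell^2$, define
\[
T_n:=\begin{pmatrix}0&\mathsf B_n\\ \mathsf B_n&0\end{pmatrix},\qquad
\mathsf B_n:=(\beta_{n+1+l+m})_{l,m\geq0},\qquad M_n:=I+T_n.
\]
By Hilbert's inequality, the matrix $(1/(l+m+1))_{l,m\geq0}$ has norm $\pi$. So
\eqref{pure} and Lemma~\ref{lem:coefficients} give $\|T_n^0\|\leq|\sin\pi d|<1$
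and $\|T_n-T_n^0\|\lesssim1/n$. Consequently there is $n_0$, depending on the same
parameters as the implicit constants, such that for $n\geq n_0$,
\begin{equation}\label{inverse}
\|M_n^{-1}\|+\|(M_n^0)^{-1}\|\lesssim1,\qquad
\|M_n^{-1}-(M_n^0)^{-1}\|\lesssim n^{-1}.
\end{equation}
Let $v_n:=\Var(X_n\mid X_1,\ldots,X_{n-1})=1/(\Lambda_n)_{nn}=1/(\Lambda_n)_{11}$.

\begin{lemma}\label{lem:projection}
Let $n\geq n_0$, $1\leq i\leq n$ and $j=n+1-i$. Then
\begin{align}
\mu-(\Lambda_n)_{ii}&=\langle w,M_n^{-1}w\rangle,
&w&:=\bigl((a_{i+l})_{l\geq0},(a_{j+l})_{l\geq0}\bigr),\label{gram1}\\
1-\nu/v_n&=\langle\widetilde w,M_n^{-1}\widetilde w\rangle,
&\widetilde w&:=\bigl(0,(\beta_{n+l})_{l\geq0}\bigr).\label{gram2}
\end{align}
\end{lemma}

\begin{proof}
We work in $L^2$ of the unit circle with normalized measure, and write
$\mathbb H^p$ for the Hardy spaces. Since $|d|<1/2$, both $a$ and $1/a$ belong to
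$\mathbb H^2$. Put
\[
x_k:=z^k/a,\qquad x_k^*:=z^k\bar a,\qquad e_k:=z^k,\qquad
\widetilde e_k:=z^k\bar a/a.
\]
Then $\langle x_k,x_l\rangle=\rho(k-l)$ and
$\langle x_k,x_l^*\rangle=\mathbf 1_{\{k=l\}}$. The families $(e_k)$ and
$(\widetilde e_k)$ are orthonormal bases, and
\begin{equation}\label{two-expansions}
x_i^*=\sum_{k\geq0}a_ke_{i-k}=\sum_{k\geq0}a_k\widetilde e_{i+k},\qquad
\langle e_k,\widetilde e_l\rangle=\beta_{l-k}.
\end{equation}

Let $\mathcal X$ be the span of $x_1,\ldots,x_n$, and let $\mathcal F$ be the
family consisting of $(e_{-l})_{l\geq0}$ and $(\widetilde e_{n+1+l})_{l\geq0}$.
A function $h$ is orthogonal to $\mathcal F$ if and only if
\[
h\in z\mathbb H^2\cap z^n(\bar a/a)\overline{\mathbb H^2}.
\]
This holds for $x_1,\ldots,x_n$. Conversely, it implies
$ah\in z\mathbb H^1\cap z^n\overline{\mathbb H^1}$. Then $ah$ is a linear
combination of $z,\ldots,z^n$, and $h\in\mathcal X$. Thus $\mathcal F$ spans a
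dense subspace of $\mathcal X^\perp$. Its Gram matrix is the bounded invertible
operator $M_n$. It follows that the projection of any $h$ onto $\mathcal X^\perp$
has squared norm $\langle w_h,M_n^{-1}w_h\rangle$, where $w_h$ lists the inner
products of $h$ with $\mathcal F$.

For $h=x_i^*$, \eqref{two-expansions} gives $w_h=w$. Also $\|x_i^*\|^2=\mu$, and
by biorthogonality the projection of $x_i^*$ onto $\mathcal X$ has squared norm
$(\Lambda_n)_{ii}$. This proves \eqref{gram1}. For $h=e_1$ we get
$w_h=\widetilde w$. Since $x_1^*-a_0e_1\in\mathcal X^\perp$, the projection of
$e_1$ onto $\mathcal X$ has squared norm $(\Lambda_n)_{11}/a_0^2=\nu/v_n$. This
proves \eqref{gram2}.
\end{proof}

We prove Theorem~\ref{thm2} first, since Theorem~\ref{thm1} depends on it.

\begin{proof}[Proof of Theorem~\ref{thm2}]
Put $R_i:=\sum_{k\geq i}a_k^2=\mu\delta_i$. By \eqref{pure} and
Lemma~\ref{lem:coefficients},
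\begin{equation}\label{tail}
R_i=\frac{i^{-2H}}{2H\kappa\,\Gamma(-d)^2}+O(i^{-1-2H}),
\end{equation}
which is the first assertion. For the second we may assume $n\geq n_0$. Note that
$j\geq n/2$. Let $D_{n,i}:=\mu-(\Lambda_n)_{ii}$. From \eqref{gram1} and the
identity $M_n^{-1}=I-T_n+T_nM_n^{-1}T_n$,
\begin{equation}\label{split}
D_{n,i}=R_i+R_j+J_{n,i},\qquad
J_{n,i}:=-\langle w,T_nw\rangle+\langle T_nw,M_n^{-1}T_nw\rangle.
\end{equation}

\emph{Comparison with $f^0$.}
For $\xi=(\xi^{(1)},\xi^{(2)})\in\ell^2\oplus\ell^2$, let
\[
\|\xi\|_*:=\sum_{l\geq0}\bigl(|\xi^{(1)}_l|+|\xi^{(2)}_l|\bigr)(n+l)^{-1/2}.
\]
The $(l,m)$ entry of $\mathsf B_n$ is $O((n+l+m)^{-1})$. It is therefore
$O((n+l)^{-1/2}(n+m)^{-1/2})$, and the $l$th column has $\ell^2$ norm
$O((n+l)^{-1/2})$. Hence
\begin{equation}\label{weighted}
|\langle\xi,T_n\xi'\rangle|\lesssim\|\xi\|_*\|\xi'\|_*,\qquad
\|T_n\xi\|\lesssim\|\xi\|_*.
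\end{equation}
By Lemma~\ref{lem:coefficients}, the same bounds hold for $T_n^0$ and for
$n(T_n-T_n^0)$.

Let $w':=\kappa^{-1/2}w^0$. Splitting the sum at $l=n$, and using $d\neq0$ and
$d>-1/2$, we find
\[
\|w\|_*+\|w'\|_*\lesssim\sum_{l\geq0}(i+l)^{-1-d}(n+l)^{-1/2}
\lesssim n^{-1/2}(i^{-d}+n^{-d}).
\]
Lemma~\ref{lem:coefficients} gives $\|w-w'\|_*\lesssim n^{-1/2}i^{-1-d}$. Since
$i\leq n$, the quantity $n^{-1}\|w'\|_*$ obeys this bound too. By \eqref{inverse}
and \eqref{weighted},
\begin{align*}
|J_{n,i}-\kappa^{-1}J^0_{n,i}|
&\lesssim\bigl(\|w-w'\|_*+n^{-1}\|w'\|_*\bigr)\bigl(\|w\|_*+\|w'\|_*\bigr)\\
&\lesssim n^{-1}i^{-1-d}(i^{-d}+n^{-d})=\eta_{n,i}.
\end{align*}
Also, $R_j-\kappa^{-1}R_j^0=O(n^{-1-2H})=O(\eta_{n,i})$ by \eqref{tail}. Thus
\begin{equation}\label{comparison}
D_{n,i}-R_i=\kappa^{-1}(D^0_{n,i}-R_i^0)+O(\eta_{n,i}).
\end{equation}
The same estimates give $|J^0_{n,i}|\lesssim n^{-1}(i^{-d}+n^{-d})^2$. So by
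\eqref{split}, $D^0_{n,i}\to R_i^0$ as $n\to\infty$ with $i$ fixed.

\emph{Computation for $f^0$.}
For the density $f^0$, write the error in predicting $X_{m+1}$ from
$X_1,\ldots,X_m$ as $\sum_{k=0}^m\varphi_{m,k}X_{m+1-k}$. Hosking's formulas
(\cite{Hosking}; see also \cite[Section~13.2]{BD}) state that
\begin{equation}\label{hosking}
\varphi_{m,k}=a_k^0\,\frac{\Gamma(m+1)\,\Gamma(m-k+1-d)}{\Gamma(m+1-d)\,\Gamma(m-k+1)},
\qquad
v_m^0=\frac{\Gamma(m)\,\Gamma(m-2d)}{\Gamma(m-d)^2}.
\end{equation}
Successive prediction errors are orthogonal. The resulting triangular
factorization of $\Lambda_n^0$ gives
$(\Lambda_n^0)_{ii}=\sum_{k=0}^{n-i}\varphi_{k+i-1,k}^2/v^0_{k+i}$. Subtracting
this from its limit as $n\to\infty$, we obtain
\[
D^0_{n,i}-R_i^0=\sum_{k\geq j}\frac{\varphi_{k+i-1,k}^2}{v^0_{k+i}}.
\]
For $k\geq i$, we use \eqref{pure}, \eqref{hosking} and
$\Gamma(x+\alpha)/\Gamma(x)=x^\alpha(1+O(1/x))$ to get
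\[
\frac{\varphi_{k+i-1,k}^2}{v^0_{k+i}}=\frac{1+O(i^{-1})}{\Gamma(-d)^2}\,F(k),
\qquad F(x):=\frac1{x^2}\left(\frac1i+\frac1x\right)^{2d}.
\]
Since $|F'(x)|\lesssim F(x)/x$, we have
$\sum_{k\geq j}F(k)=(1+O(j^{-1}))\int_j^\infty F(x)\,dx$. This integral equals
$h_{n,i}/(2H)$, where
\begin{equation}\label{h}
h_{n,i}:=\left(\frac1i+\frac1j\right)^{2H}-\frac1{i^{2H}}\lesssim n^{-1}i^{1-2H}.
\end{equation}
Therefore
\[
D^0_{n,i}-R_i^0=\frac{h_{n,i}}{2H\,\Gamma(-d)^2}+O(n^{-1}i^{-2H}).
\]
Inserting this into \eqref{comparison} and dividing by $\mu$ gives
\eqref{profile}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
By Lemma~\ref{lem:regularity}, it suffices to treat a general density satisfying
\eqref{class}. Put $\varepsilon_n:=n^{-\min(1,2H)}$,
$\delta_{n,i}:=1-(\Lambda_n)_{ii}/\mu$ and $\ell(x):=-\log(1-x)$. By
\eqref{value},
\begin{equation}\label{two-terms}
2\,\mathcal C(X_1,\ldots,X_n)=\log\det\Gamma_n+n\log\mu-\sum_{i=1}^n\ell(\delta_{n,i}).
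\end{equation}

\emph{The determinant.}
In \eqref{gram2} we have $\|\widetilde w\|\lesssim n^{-1/2}$ and
$\|\widetilde w-\widetilde w^0\|\lesssim n^{-3/2}$. Since $\nu^0=1$, it follows
from \eqref{inverse} that $\nu/v_n=1/v_n^0+O(n^{-2})$. By \eqref{hosking},
\[
\log(v_n/\nu)=d^2/n+O(n^{-2}).
\]
(For fractional Gaussian noise this is the result of \cite{CK} mentioned above.)
As $\det\Gamma_n=v_1\cdots v_n$, the sequence
$W_n(u):=\log\det\Gamma_n-n\log\nu-d^2\log n$ has a limit $W(u)$, and
$|W_n(u)-W(u)|\lesssim1/n$.

When $u$ is a trigonometric polynomial, Widom's theorem (\cite{Widom}; see also
\cite{DIK}) states that
\begin{equation}\label{widom}
W(u)=\sum_{k\geq1}\bigl(ku_k^2+2du_k\bigr)+\log\frac{G(1-d)^2}{G(1-2d)}.
\end{equation}
For general $u$, let $u^{(p)}$ be its Fourier partial sums. The bound
$|W_n-W|\lesssim1/n$ holds for them uniformly in $p$, and
$W_n(u^{(p)})\to W_n(u)$ for each $n$. Hence $W(u^{(p)})\to W(u)$. The series in
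\eqref{widom} converges absolutely because $s>2$, so \eqref{widom} holds for $u$
as well. Thus
\begin{equation}\label{det}
\log\det\Gamma_n=n\log\nu+d^2\log n+W(u)+O(n^{-1}).
\end{equation}

\emph{The boundary contribution.}
Since $1/\rho(0)\leq(\Lambda_n)_{ii}\leq\mu$ and $a_0^2=1/\nu\geq1/\rho(0)$, all
the numbers $\delta_{n,i}$ and $\delta_i$ lie in $[0,1-1/(\mu\rho(0))]$. The
function $\ell$ is smooth on this interval. Let
\[
P(x):=\sum_{k=1}^K\frac{x^k}k,\qquad y_i:=bi^{-2H},\qquad
y_{n,i}:=b\left(\frac1i+\frac1{n+1-i}\right)^{2H}.
\]
We have $\delta_i=y_i+O(i^{-1-2H})$ and $2H(K+1)\geq1+2H$. Hence
\begin{equation}\label{summable}
\ell(\delta_i)-P(y_i)=O(i^{-1-2H}),
\end{equation}
and the last series in \eqref{constant} converges absolutely.

Fix $i\leq(n+1)/2$. For $t\in[0,1]$ put $p_t:=\delta_i+t(\delta_{n,i}-\delta_i)$
and $q_t:=y_i+t(y_{n,i}-y_i)$. Note that $y_{n,i}-y_i=bh_{n,i}$ and
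$\eta_{n,i}\leq2i^{-1-2H}$. So Theorem~\ref{thm2} gives
$p_t-q_t=O(i^{-1-2H})$, and both $p_t$ and $q_t$ are $O(i^{-2H})$. Since
$\ell'(x)-P'(x)=x^K/(1-x)$ and $2HK\geq1$, it follows that
$\ell'(p_t)-P'(q_t)=O(1/i)$. Using Theorem~\ref{thm2} again, together with
\eqref{h}, we get
\begin{align*}
&\bigl[\ell(\delta_{n,i})-P(y_{n,i})\bigr]-\bigl[\ell(\delta_i)-P(y_i)\bigr]\\
&\qquad=(\delta_{n,i}-\delta_i-bh_{n,i})\int_0^1\ell'(p_t)\,dt
+bh_{n,i}\int_0^1\bigl(\ell'(p_t)-P'(q_t)\bigr)\,dt=O(\eta_{n,i}).
\end{align*}
Because $H\neq1/2$, we have $\sum_{i\leq n}\eta_{n,i}=O(\varepsilon_n)$. The
symmetry $i\leftrightarrow n+1-i$ and \eqref{summable} now yield
\begin{equation}\label{boundary}
\sum_{i=1}^n\ell(\delta_{n,i})=\sum_{i=1}^nP(y_{n,i})
+2\sum_{i\geq1}\bigl[\ell(\delta_i)-P(y_i)\bigr]+O(\varepsilon_n).
\end{equation}

\emph{The powers of $n$.}
Let $N:=n+1$. We claim that for $0<\sigma<2$,
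\begin{equation}\label{power-sum}
\sum_{i=1}^n\left(\frac1i+\frac1{N-i}\right)^\sigma
=Z_n(\sigma)+O\bigl(n^{-\min(1,\sigma)}\bigr).
\end{equation}
For $\sigma=1$ the left side is twice a harmonic sum, and the claim is clear. For
$\sigma\neq1$, write it as
\[
2\sum_{i=1}^ni^{-\sigma}+N^{-\sigma}\sum_{i=1}^n\omega(i/N),\qquad
\omega(x):=\bigl(x(1-x)\bigr)^{-\sigma}-x^{-\sigma}-(1-x)^{-\sigma}.
\]
We have $\sum_{i=1}^ni^{-\sigma}=N^{1-\sigma}/(1-\sigma)+\zeta(\sigma)+O(N^{-\sigma})$.
The function $\omega$ is symmetric about $1/2$. On $(0,1/2]$ it satisfies
$|\omega(x)|\lesssim1+x^{1-\sigma}$ and $|\omega'(x)|\lesssim x^{-\sigma}$. Hence
\[
\sum_{i=1}^n\omega(i/N)=N\int_0^1\omega(x)\,dx+O(1+N^{\sigma-1}).
\]
Moreover,
\[
\int_0^1\omega(x)\,dx=\frac{\Gamma(1-\sigma)^2}{\Gamma(2-2\sigma)}-\frac2{1-\sigma}.
\]
For $\sigma<1$ this is the beta integral, and it extends to $1<\sigma<2$ because
the left side is analytic in the strip $0<\operatorname{Re}\sigma<2$. Replacing
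$N^{1-\sigma}$ by $n^{1-\sigma}$ costs $O(n^{-\sigma})$, and \eqref{power-sum}
follows.

For $1\leq k\leq K$ we have $2H\leq2kH<2$. So \eqref{power-sum} gives
\[
\sum_{i=1}^nP(y_{n,i})=\sum_{k=1}^K\frac{b^k}kZ_n(2kH)+O(\varepsilon_n).
\]
Substituting this, \eqref{det} and \eqref{boundary} into \eqref{two-terms} proves
\eqref{expansion}.
\end{proof}

\section{Non-Equidistant Grids: Decoupling and Interpolation}\label{sec:grids}

We return to fractional Brownian motion. The functional $\mathcal C$ in
\eqref{value} is continuous in $\Sigma$, additive over independent blocks, and
unchanged when coordinates are rescaled or permuted. It does not increase when a
coordinate is deleted. Indeed, deleting the $k$th coordinate replaces
$\det\Sigma$ by $(\Sigma^{-1})_{kk}\det\Sigma$, and it can only decrease the other
diagonal entries of the inverse, which are reciprocals of conditional variances.

For a grid $\tau$, let $I_i:=[t_{i-1},t_i]$, $\Delta_i:=t_i-t_{i-1}$ and
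$Y_i:=\Delta_i^{-H}(B^H_{t_i}-B^H_{t_{i-1}})$. Let $\Sigma$ be the covariance
matrix of $(Y_i)$, and set
\[
v_i^-:=\Var(Y_i\mid Y_j,\ j<i),\qquad
v_i^+:=\Var(Y_i\mid Y_j,\ j>i),\qquad
\bar v_i:=\Var(Y_i\mid Y_j,\ j\neq i).
\]
These variances are at most one, and
\begin{equation}\label{grid-value}
e^{2C(\tau)}=\frac{\det\Sigma}{\prod_i\bar v_i},\qquad
\det\Sigma=\prod_iv_i^-=\prod_iv_i^+.
\end{equation}
They do not change if the grid is translated or dilated. When we estimate them
for a given $i$, we may therefore assume that $I_i=[0,1]$.

We shall use the dual description of conditional variances. For real
$g\in L^2(\R)$ with Fourier transform $\widehat g(\xi)=\int g(x)e^{-\ii\xi x}dx$,
put
\[
Q(g):=\frac1{2\pi\kappa_H}\int_\R|\widehat g(\xi)|^2|\xi|^{2H-1}\,d\xi.
\]
For a step function $\phi$, the spectral representation of $B^H$ gives
\[
\Var\left(\int\phi\,dB^H\right)
=\frac{\kappa_H}{2\pi}\int_\R|\widehat\phi(\xi)|^2|\xi|^{1-2H}\,d\xi
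=\sup_{0<Q(g)<\infty}\frac{(\int\phi g)^2}{Q(g)}.
\]
The second equality follows from the Plancherel identity and the Cauchy--Schwarz
inequality. The supremum is approached by
$\widehat g=\widehat\phi\,|\xi|^{1-2H}\mathbf 1_{\{1/r<|\xi|<r\}}$ as
$r\to\infty$. Thus the functionals $g\mapsto\Delta_j^{-H}\int_{I_j}g$ are
continuous for the Hilbert norm $Q^{1/2}$, and their Gram matrix is $\Sigma$. The
formula for the least norm under finitely many linear constraints now gives, for
$I_i=[0,1]$ and any set $S$ of indices not containing $i$,
\begin{equation}\label{dual}
\frac1{\Var(Y_i\mid Y_j,\ j\in S)}
=\inf\left\{Q(g):\ \int_{I_i}g=1,\ \int_{I_j}g=0\text{ for }j\in S\right\}.
\end{equation}
(With finitely many continuous constraints, passing to the completion does not
change the infimum.)

The next lemma compares two-sided and one-sided conditioning, uniformly over
grids. Its proof adapts the classical argument for the subadditivity of capacity.

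\begin{lemma}\label{lem:gluing}
There is an absolute constant $c$ such that, for all $H\in[3/4,1)$, all grids and
all $i$,
\[
\frac1{\bar v_i}\leq\frac c{1-H},\qquad
\frac1{\bar v_i}\leq c\left(\frac1{v_i^-}+\frac1{v_i^+}\right).
\]
\end{lemma}

\begin{proof}
In this proof all implicit constants are absolute. Assume $I_i=[0,1]$, and let
$\psi(x):=(2-|4x-2|)^+$. This function is supported in $[0,1]$ and has integral
one. Since $|\widehat\psi(\xi)|\lesssim\min(1,\xi^{-2})$ and
$\kappa_H\gtrsim1-H$, we have $Q(\psi)\lesssim1/(1-H)$. The first inequality
follows from \eqref{dual}.

For $H>1/2$, the Plancherel identity shows that $Q$ is a positive multiple of
\[
\mathcal E(g):=\iint_{\R^2}\frac{(g(x)-g(y))^2}{|x-y|^{2H}}\,dx\,dy.
\]
Let $\mathcal E_j(g)$ be the same integral over $I_j\times I_j$, and let
$[g]_j$ be the mean of $g$ on $I_j$. Then
\begin{equation}\label{poincare}
\frac1{\Delta_j}\int_{I_j}(g-[g]_j)^2
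=\frac1{2\Delta_j^2}\iint_{I_j\times I_j}(g(x)-g(y))^2\,dx\,dy
\leq\Delta_j^{2H-2}\mathcal E_j(g).
\end{equation}

Choose $g^-$ and $g^+$ admissible in \eqref{dual} for $S=\{j<i\}$ and
$S=\{j>i\}$, respectively, with $Q(g^\pm)\leq2/v_i^\pm$. Put
\[
g:=\min(|g^-|,|g^+|),\qquad m_j:=[g]_j\geq0,\qquad
E:=\mathcal E(g^-)+\mathcal E(g^+).
\]
Since $|g(x)-g(y)|\leq\max_\pm|g^\pm(x)-g^\pm(y)|$, we have $\mathcal E(g)\leq E$.
For $j<i$ we have $[g^-]_j=0$ and $m_j\leq[|g^-|]_j$, so \eqref{poincare} gives
$m_j^2\Delta_j^{2-2H}\leq\mathcal E_j(g^-)$. For $j>i$ the same holds with $g^+$.
On $I_i$ we use $[g^\pm]_i=1$ and $|g-1|\leq|g^--1|+|g^+-1|$. Altogether,
\begin{equation}\label{means}
\sum_{j\neq i}m_j^2\Delta_j^{2-2H}\leq E,\qquad(1-m_i)^2\leq2E.
\end{equation}

Let $\psi_j(x):=\psi((x-t_{j-1})/\Delta_j)$. The function
\[
\widetilde g:=g-\sum_{j\neq i}m_j\psi_j+(1-m_i)\psi_i
\]
is admissible in \eqref{dual} for $S=\{j\neq i\}$. By scaling,
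$\mathcal E(\psi_j)=\Delta_j^{2-2H}\mathcal E(\psi)$, and
$\mathcal E(\psi)\lesssim\int_\R\min(x^2,1)|x|^{-2H}dx\lesssim1$. For $j\neq k$,
the bilinear form of $\mathcal E$ takes the value
$-2\iint\psi_j(x)\psi_k(y)|x-y|^{-2H}dx\,dy\leq0$ on $(\psi_j,\psi_k)$. As
$m_j\geq0$, \eqref{means} gives
\[
\mathcal E\Bigl(\sum_{j\neq i}m_j\psi_j\Bigr)
\leq\sum_{j\neq i}m_j^2\mathcal E(\psi_j)\lesssim E,\qquad
\mathcal E\bigl((1-m_i)\psi_i\bigr)\lesssim E.
\]
Hence $\mathcal E(\widetilde g)\lesssim E$, that is,
$Q(\widetilde g)\lesssim Q(g^-)+Q(g^+)$. This proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
\emph{Existence of the best rate.}
Take $g=\mathbf 1_{[0,1]}$ in \eqref{dual}. The spectral representation of
$\Var(B_1^{1-H})=1$ shows that $Q(g)=1/(\kappa_H\kappa_{1-H})$. Since
$\det\Sigma\leq1$, \eqref{grid-value} gives
$C_n^*\leq-\frac n2\log(\kappa_H\kappa_{1-H})$.

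Let $\tau$ and $\tau'$ be grids on $[0,1]$ with $m$ and $n$ steps. Join $\tau$ and
$1+\varepsilon\tau'$ to form a grid with $m+n$ steps on $[0,1+\varepsilon]$. The
covariance between an increment from the first part and an increment from the
second is $O(\varepsilon+\varepsilon^{2H})$. Their correlation is therefore
$O(\varepsilon^{1-H}+\varepsilon^H)$, while the correlations within each part do
not depend on $\varepsilon$. So the certainty equivalent of the joined grid tends
to $C(\tau)+C(\tau')$ as $\varepsilon\downarrow0$. Hence
$C^*_{m+n}\geq C_m^*+C_n^*$, and Fekete's lemma gives
$\lim_nC_n^*/n=\sup_nC_n^*/n$. The bound $c_H\leq c_H^*$ follows from
\eqref{first-order}.

\emph{Periodic grids.}
Let $\tau$ be a grid with $m$ steps and rational dates. Dilate it so that its
steps $\Delta_1,\ldots,\Delta_m$ are integers, with sum $N$. For a positive
integer $L$, let $\tau_n$ be the grids generated by the periodic repetition of
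$(\Delta_1,\ldots,\Delta_m,L)$. Let $Y^{(p)}$, $p\geq0$, be the vector of
normalized increments of $B^H$ on the translate $p(N+L)+\tau$. These vectors have
a common covariance matrix $\Sigma$. Put
\[
\Sigma_L:=\Cov\bigl(Y^{(0)}\mid X_j,\ j\leq-L\bigr).
\]
Since $\log f$ is integrable, the sequence $(X_j)$ is purely nondeterministic.
Hence $\Sigma_L\to\Sigma$ as $L\to\infty$.

Let $q:=\lfloor n/(m+1)\rfloor$. Deleting coordinates, we get
$C(\tau_n)\geq\mathcal C(Y^{(0)},\ldots,Y^{(q-1)})$. The blocks preceding
$Y^{(p)}$ are functions of $X_j$, $j\leq p(N+L)-L$. By stationarity, the
conditional covariance of $Y^{(p)}$ given these blocks is at least $\Sigma_L$. So
the covariance matrix of $(Y^{(0)},\ldots,Y^{(q-1)})$ has determinant at least
$(\det\Sigma_L)^q$. Each diagonal entry of its inverse is at least the
corresponding entry of $\Sigma^{-1}$, because further conditioning reduces
variance. Therefore
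\begin{equation}\label{periodic}
\liminf_{n\to\infty}\frac{C(\tau_n)}n
\geq\frac1{m+1}\left(C(\tau)-\frac12\log\frac{\det\Sigma}{\det\Sigma_L}\right),
\end{equation}
and the right side tends to $C(\tau)/(m+1)$ as $L\to\infty$. By continuity,
$C_m^*$ is the supremum of $C(\tau)$ over rational grids. Since
$C_m^*/(m+1)\to c_H^*$, the proof of (i) is complete.

\emph{Strict improvement for $H>1/2$.}
By \eqref{persistent}, $C_m-c_Hm\to+\infty$. Choose $m$ with $C_m>(m+1)c_H$, and
apply \eqref{periodic} with $\Delta_1=\cdots=\Delta_m=1$ and $L$ large. This
proves (ii).

\emph{The limit $H\uparrow1$.}
By \eqref{density}, $f(\lambda)/\kappa_H\asymp|\lambda|^{1-2H}$ on $[-\pi,\pi]$,
uniformly in $H\in[1/2,1)$. Thus $\nu/\kappa_H$ and $\mu\kappa_H$ are bounded above
and away from zero, and $c_H=O(1)$.

Formula \eqref{value} gives $C_2=-\frac12\log(1-\rho(1)^2)$, where
$\rho(1)=2^{2H-1}-1$. By (i),
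\[
c_H^*\geq\frac{C_2}2=\frac14\log\frac1{1-H}+O(1).
\]
For the reverse bound, let $H\geq3/4$ and let $\tau$ be any grid with $n$ steps.
Since $v_i^\pm\leq1$, Lemma~\ref{lem:gluing} gives $v_i^-v_i^+\leq2c\,\bar v_i$.
By \eqref{grid-value}, $(\det\Sigma)^2\leq(2c)^n\prod_i\bar v_i$, and so
\[
e^{2C(\tau)}\leq(2c)^{n/2}\prod_i\bar v_i^{-1/2}
\leq\left(\frac{2c^2}{1-H}\right)^{n/2}.
\]
Hence $c_H^*\leq\frac14\log\frac1{1-H}+O(1)$.

\emph{The limit $H\downarrow0$.}
For $H\leq1/4$ we have $\kappa_H\asymp\kappa_{1-H}\asymp H$, so (i) gives
$c_H^*\leq\log(1/H)+O(1)$. By \eqref{density},
$f(\lambda)\asymp H|\lambda|^{1-2H}+\lambda^2$ on $[-\pi,\pi]$, uniformly in
$H\leq1/4$. In particular $\nu\gtrsim1$. For $|\lambda|\leq H$ the first summand
dominates, and therefore
\[
\mu\gtrsim\frac1H\int_0^H\lambda^{2H-1}\,d\lambda=\frac{H^{2H}}{2H^2}\gtrsim H^{-2}.
\]
Thus $c_H\geq\log(1/H)-O(1)$. Together with $c_H\leq c_H^*$, this proves (iii).
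\end{proof}

\section{Discussion of the Two Problems}\label{sec:discussion}

A finite trading session differs from a stationary market in two ways. Prediction
from a finite past is less accurate, which raises the determinant in
\eqref{value} and adds $\frac12d^2\log n$ to the certainty equivalent.
Interpolation from a finite sample is also less accurate, which lowers the second
term of \eqref{value} by an amount of order $i^{-2H}$ at distance $i$ from an end
of the session. For $H>1/2$ these losses are summable, and the logarithmic gain
dominates. A long closure almost decouples two sessions at the price of one
trading date, so the gain can be collected once in every session. This turns a
lower-order term of Theorem~\ref{thm1} into the leading-order improvement of
Theorem~\ref{thm3}. The comparison is made at a fixed number of dates, and it says
nothing about grids with a prescribed minimal step.

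For $H<1/2$ the interpolation losses add up to order $n^{1-2H}$ and exceed the
logarithmic gain, so the argument for Theorem~\ref{thm3}(ii) does not apply. We
have not determined whether $c_H^*=c_H$ in this range. For $H>1/2$, the exact
value of $c_H^*$ also remains open.

\end{document}
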